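# SECOND-ORDER EFFICIENT INDEPENDENT COMPONENT ANALYSIS

Claude

*Autonomous unpublished manuscript*

All efficient estimates of the unmixing matrix in independent component analysis (ICA) have the same limit law, however they estimate the source densities. We find the next term. Over Sobolev classes of densities on the whole line, we obtain the exact minimax constant for the excess of the mean square error over the information bound, and for the remainder in the efficient linear expansion. The answer depends on the tails of the sources as well as on their smoothness. One affine equivariant estimate attains it on all these classes without knowing their parameters. The same estimate is first-order efficient whenever the sources have finite variance and finite Fisher information.

## 1. Introduction.

In ICA one observes independent copies $X^1,\dots,X^n$ of

$$X=W^{-1}S, \tag{1.1}$$

where the $m\ge2$ sources $S_1,\dots,S_m$ are mutually independent and have unknown densities $r_1,\dots,r_m$. The target is the *unmixing matrix* $W$. If at most one source is Gaussian, its rows are determined up to order and scale [7].

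The efficient score for $W$ goes back to Amari and Cardoso [1]. Chen and Bickel [6, Theorem 3.1] approximated it by B-splines. They proved that the resulting estimate is an average of the efficient influence function plus a remainder $o_P(n^{-1/2})$. Their conditions C1–C7 involve the tails of the densities and three derivatives of their scores. Later work includes rank-based estimates that are efficient at prespecified densities [14, 15], a consistent log-concave maximum likelihood estimate [21], an efficient estimate based on characteristic functions [22], and rates in large dimension [2]. These are first-order results. They cannot rank two efficient estimates, or say how the densities should be smoothed for the sake of $W$.

Such questions have been studied in other models. Mammen and Park [17] optimized the smoothing within a family of location estimates. Second-order optimality among all estimates was obtained by Golubev and Härdle [12, 13] for partial linear models, and by Dalalyan, Golubev and Tsybakov [9] and Dalalyan [8] for a shift in Gaussian white noise. These papers are the closest to ours. From [9] we take the criterion, the principle that the second-order term should be a risk of score estimation, and the use of a Bayesian lower bound. There the nuisance parameter is a signal on a bounded interval. Here it consists of $m$ densities on the line, none of which is sampled directly. Rates for score estimation itself are studied in [16, 24].

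We replace the $o_P(n^{-1/2})$ of [6] by an exact minimax expression. For example, suppose that the scores have $s$ derivatives in mean square and that $\mathbb E\exp(|S_k|^\alpha)$ is bounded. Then the relative excess risk is an explicit constant times

$$\{(\log n)^{1/\alpha}/n\}^{2s/(2s+3)}.$$

The logarithm disappears when smoothness is measured with a sufficiently large weight in the tails. A single estimate attains the constant in every case. It also satisfies the conclusion of [6, Theorem 3.1] without C3–C7 and without a given starting value.

Section 2 defines the criteria and the estimate, and Section 3 states the main theorem. Section 4 deduces the theorem from five propositions, which are proved in Section 5. Lemmas on the score estimate are collected in the Appendix.

*Notation.* $P$ and $P_n$ are the population and empirical laws. When $P$ acts on a function involving estimates, the estimates are held fixed, whereas $\mathbb E$ averages over everything. For $k\ne l$, $A_{kl}(z)$ is the shear that adds $z$ times coordinate $l$ to coordinate $k$. $H^p$ denotes the $L^2$ Sobolev space of order $p$. Put

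$$b=\lceil \exp\sqrt{\log n}\,\rceil,\qquad \gamma=1/\log n .$$

Thus $b$ exceeds every power of $\log n$ and is smaller than every positive power of $n$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-C})$ for every $C$. We write $x\prec y$, or $x=O_\prec(y)$, if $|x|\le b^Cy$ for some constant $C$ and all large $n$. For random quantities this is meant w.o.p., simultaneously over the indices involved.

## 2. Semiparametric inference.

### 2.1. *Assumptions and the error matrix.*

Let $\phi_k=-r_k'/r_k$ be the density score, $J_k=\mathbb E\phi_k(S_k)^2$ and $\sigma_k^2=\mathbb ES_k^2$. We assume throughout:

**A1:** $W$ is nonsingular and at most one source is Gaussian.

**A2:** Each $r_k$ is absolutely continuous, $\mathbb ES_k=0$, $\mathbb E|S_k|=1$, $\sigma_k^2<\infty$ and $J_k<\infty$.

The condition $\mathbb E|S_k|=1$ only fixes the scale. It is standard that A2 gives $\mathbb E\phi_k(S_k)=0$, $\mathbb E[\phi_k(S_k)S_k]=1$, $\sup r_k\le J_k^{1/2}$ and $\sqrt{r_k}\in H^1$. Moreover, $J_k\sigma_k^2\ge1$, with equality only for a Gaussian source. Hence, for $i\ne j$,

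$$a_{ij}=J_i\sigma_j^2\quad\text{satisfies}\quad D_{ij}=a_{ij}a_{ji}-1>0 . \tag{2.1}$$

Given an estimate $\hat W$, let $G=\hat WW^{-1}$. Call $G$ *matched* if $G=\Lambda(I+T)$, where $\Lambda$ is a permutation matrix with nonzero rescaled rows, and $T$ has zero diagonal and entries at most $1/2$ in absolute value. Then $T$ is unique, and $T_{ij}$ is the amount of source $j$ left in the recovered source $i$. If $G$ is not matched, set $T_{ij}=1$ for all $i\ne j$. We call $T$ the *error matrix*.

### 2.2. *First- and second-order efficiency.*

The efficient influence function for $T_{ij}$ and its variance are

$$\ell_{ij}=-\frac{a_{ji}\phi_i(S_i)S_j-\phi_j(S_j)S_i}{D_{ij}},\qquad V_{ij}=\frac{a_{ji}}{D_{ij}} . \tag{2.2}$$

Off the diagonal, the conclusion of [6, Theorem 3.1] reads

$$T_{ij}=P_n\ell_{ij}+o_P(n^{-1/2}). \tag{2.3}$$

For a fixed pair $i\ne j$ we study the *excess risk* and the *remainder*,

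$$\mathrm{Exc}_n=n\,\mathbb ET_{ij}^2-V_{ij},\qquad \mathrm{Rem}_n=n\,\mathbb E(T_{ij}-P_n\ell_{ij})^2 . \tag{2.4}$$

### 2.3. *The ICA estimate.*

Our starting value is a minimum distance estimate, in the spirit of [5]. For a matrix $B$ with rows $B_k$ and a law $Q$, let

$$\Gamma(B,Q)=\max_{i\ne j}\sup_{x,y}\big|Q(B_iX\le x,B_jX\le y)-Q(B_iX\le x)Q(B_jX\le y)\big| .$$

Let $W^{(0)}$ minimize $\Gamma(B,P_n)$ subject to $P_n|B_kX|=1$ for all $k$. The minimizers form a nonempty semialgebraic set, so one can be selected measurably. We apply the selection to the data $X_0^{-1}X^t$, where $X_0=(X^1,\dots,X^m)$, and multiply the result on the right by $X_0^{-1}$.

Table 1 defines the estimate $\hat W$. It is *equivariant*: replacing the data by $AX^t$ replaces $\hat W$ by $\hat WA^{-1}$. Step 2 plays the role of Le Cam's discretization, but preserves equivariance. It is needed only for part (a) of the theorem.

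**Table 1.** *The estimate $\hat W$*

| Step | |
|---|---|
| 1 | Compute $W^{(0)}$. |
| 2 | Draw $\Xi$ uniformly from $[-1,1]^{m\times m}$. Set $\tilde W=(I+n^{-1/2}\Xi)W^{(0)}$ and $Y^t=\tilde WX^t$. |
| 3 | For each $k$, compute $\hat\phi_k$ from $Y_k^1,\dots,Y_k^n$ by (2.6). |
| 4 | For $i\ne j$, set $U_{ij}=P_n[\hat\phi_i(Y_i)Y_j]$ and $\hat a_{ij}=P_n\hat\phi_i(Y_i)^2\cdot P_nY_j^2$. |
| 5 | Set $\hat\Theta_{ij}=(\hat a_{ji}U_{ij}-U_{ji})/(\hat a_{ij}\hat a_{ji}-1)$. Use $0$ on the diagonal or if the denominator vanishes. |
| 6 | Return $\hat W=(I-\hat\Theta)\tilde W$. |

### 2.4. *Estimating a density score by local block shrinkage.*

We apply penalized blockwise Stein shrinkage [4, 10] in short windows. Fix an even $\chi\in C_c^\infty(-1,1)$ with $\chi\ge0$ and $\sum_{\nu\in\mathbb Z}\chi(x-\nu)^2=1$. Put

$$\chi_\nu(x)=\chi(bx-\nu),\qquad \omega_k=\pi bk,\qquad e_k(x)=(b/2)^{1/2}e^{\mathrm i\omega_kx},\qquad \psi_{\nu k}=\chi_\nu e_k .$$

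The $e_k$, $k\in\mathbb Z$, are an orthonormal basis on each window $I_\nu=\{x:|bx-\nu|\le1\}$. Group the frequencies into blocks $\{lb,\dots,(l+1)b-1\}$, $l\in\mathbb Z$. Boldface with index $l$ denotes the vector of coefficients in block $l$.

Given a real sample $y^1,\dots,y^n$, let

$$\hat c_{\nu k}=P_n\overline{\psi_{\nu k}},\qquad \hat v_\nu=\frac{b^2}{2n}P_n\chi_\nu^2,\qquad 
\tilde{\mathbf c}_{\nu l}=\Big(1-\frac{(1+\gamma)\hat v_\nu}{\|\hat{\mathbf c}_{\nu l}\|^2}\Big)_+\hat{\mathbf c}_{\nu l}. \tag{2.5}$$

We set $\tilde{\mathbf c}_{\nu l}=0$ if $\hat{\mathbf c}_{\nu l}=0$ or $|l|>n^{1/4}$. Let $[x]_b$ be the point of $[-b,b]$ nearest to $x$, and let $F(u,v)=[-v/\max(u,n^{-1})]_b$. Define

$$\hat r=\operatorname{Re}\sum_{|\nu|\le b^2}\sum_k\tilde c_{\nu k}\psi_{\nu k},\qquad \hat\phi=F(\hat r,\hat r'). \tag{2.6}$$

Since $\chi$ is even, changing the sign of the sample turns $\hat\phi(x)$ into $-\hat\phi(-x)$. Steps 3–6 therefore commute with signed permutations of the rows of $\tilde W$.

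## 3. Asymptotic properties.

Fix an integer $s\ge1$ and numbers $\tau\ge0$, $L>0$ and $0<\alpha\le K$. Put $w(x)=(1+x^2)^\tau$. Let $r^\circ$ be a positive density satisfying A2 whose score $\phi^\circ$ is $C^{s+1}$, with all derivatives up to that order of at most polynomial growth. Let $\mathcal R$ consist of the positive densities $r$ that satisfy A2, have $\phi\in H^s_{\rm loc}$, and obey:

**B1:** $\int \exp(|x|^\alpha)\,r\le K$.

**B2:** $\sup_x|\phi(x)|/(1+|x|)^K\le K$.

**B3:** $\int w\,(\phi^{(s)}-\phi^{\circ(s)})^2\,r\le L$.

Each source has its own class $\mathcal R_k$, with its own $s,\tau,L,\alpha$ and $r^\circ$. Let $\mathcal U$ be the set of $(r_1,\dots,r_m)\in\prod_k\mathcal R_k$ such that:

**B4:** $D_{kl}\ge1/K$ for all $k\ne l$.

We assume that the centre $(r_1^\circ,\dots,r_m^\circ)$ satisfies B1, B2 and B4 with strict inequalities. Logistic densities and finite Gaussian mixtures are possible centres when $\alpha<1$ and $K$ is large. The set $\mathcal U$ does not shrink with $n$.

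For a class $\mathcal R$, define

$$x_n=\Big(\frac{2s\log n}{2s+3}\Big)^{1/\alpha},\qquad \Upsilon_n=\int_{-x_n}^{x_n}w^{-3/(2s)},$$

$$\rho_n=\frac13\{(2s+3)L\}^{3/(2s+3)}\Big\{\frac{s\,\Upsilon_n}{\pi(s+3)\,n}\Big\}^{2s/(2s+3)} . \tag{3.1}$$

This is a constant of Pinsker's type [20], with effective length $\Upsilon_n$. Writing $\rho_{nk}$ for its value on $\mathcal R_k$, put

$$R_n(r)=\frac{a_{ji}^2\,\sigma_j^2\,\rho_{ni}+\sigma_i^2\,\rho_{nj}}{D_{ij}^2}. \tag{3.2}$$

**Theorem 3.1.** *Fix $i\ne j$, and let $\hat W$ be the estimate of Table 1.*

(a) *Under A1 and A2 alone, $\hat W$ satisfies (2.3).*

(b) *For every class $\mathcal U$ as above, $\hat W$ satisfies*

$$\limsup_{n\to\infty}\ \sup_{W,\ r\in\mathcal U}\ \frac{\mathrm{Rem}_n}{R_n(r)}\le1,\qquad \sup_{W,\ r\in\mathcal U}|\mathrm{Exc}_n-\mathrm{Rem}_n|=O(n^{-1}).$$

(c) *For every such $\mathcal U$ and every nonempty open set $\mathcal W$ of nonsingular matrices,*

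$$\liminf_{n\to\infty}\ \inf\ \sup_{W\in\mathcal W,\ r\in\mathcal U}\frac{\mathrm{Exc}_n}{R_n(r)}\ge1,\qquad 
\liminf_{n\to\infty}\ \inf\ \sup_{W\in\mathcal W,\ r\in\mathcal U}\frac{\mathrm{Rem}_n}{R_n(r)}\ge1 .$$

*The infima are over all estimates, which may be randomized and may depend on $\mathcal U$.*

Since $1/n=o(R_n)$, both normalized minimax values tend to one, and $\hat W$ attains both. Parts (b) and (c) are the main contribution. Part (a), whose proof follows the classical route of adaptive estimation [3], shows that the refinement costs nothing outside these classes.

The factor $\Upsilon_n$ produces three regimes:

- If $\tau>s/3$, then $\Upsilon_n$ converges, and $\rho_n$ is of order $n^{-2s/(2s+3)}$.
- If $\tau=s/3$, then $\Upsilon_n\sim(2/\alpha)\log\log n$.
- If $\tau<s/3$, then $\Upsilon_n\sim2x_n^{1-3\tau/s}/(1-3\tau/s)$.

The last regime includes the unweighted ball. There the leading part of the second-order risk comes from the tails of the sources.

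The theorem of [6] also covers the diagonal of $G$, which reflects the convention used for scale. Section 4.4 recovers that part by rescaling the rows of $\hat W$.

## 4. Proof of Theorem 3.1.

For a class $\mathcal R$, define $N$ and $\vartheta$ by

$$N^{2s+3}=\frac{\pi(s+3)(2s+3)Ln}{s\Upsilon_n},\qquad \vartheta=\frac N{\sqrt n}+\rho_n .$$

Then $N$ equals $n^{1/(2s+3)}$ up to logarithms, and

$$\rho_n=\frac{2s+3}{3}LN^{-2s}=\frac{s\Upsilon_nN^3}{3\pi(s+3)n},\qquad b^C\vartheta^2=o(\rho_n)\ \text{ for every } C. \tag{4.1}$$

On $\mathcal U$, the quantities $J_k$, $\sigma_k^2$ and $D_{kl}$ are bounded above and away from zero, so $R_n\asymp\rho_{ni}+\rho_{nj}$.

Under B1, let $M_n=(\log n)^{2/\alpha}$, with $\alpha$ the smallest of the tail exponents. Then $P(|S_k|>M_n)\le Ke^{-\log^2n}$. The variables used in (b) and (c) have fourth moments bounded by powers of $n$. In expectations we may therefore truncate sources at $M_n$, and ignore the complement of an event holding w.o.p., at a cost smaller than every power of $1/n$.

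For (a) and (b), equivariance lets us take $W=I$. By Proposition 5.1, $W^{(0)}=\Lambda(I+\Theta^0)$ with $\Lambda$ a signed permutation matrix. Then $\tilde W=\Lambda(I+\Theta)$, where

$$I+\Theta=(I+n^{-1/2}\Lambda^{-1}\Xi\Lambda)(I+\Theta^0).$$

Steps 3–6 commute with $\Lambda$, so we may compute them from $Y=(I+\Theta)S$. When $\Theta$ and $\hat\Theta$ are small,

$$T_{ij}=\Theta_{ij}-\hat\Theta_{ij}+O(\|\Theta\|^2+\|\hat\Theta\|^2). \tag{4.2}$$

### 4.1. *Proof of (a).*

Given the data, $\Lambda^{-1}\Xi\Lambda$ is uniform on the cube. So when $\Theta^0$ is small, $\sqrt n\Theta$ has a conditional density bounded by a constant. Also $\sqrt n\Theta=O_P(1)$. By Fubini's theorem and dominated convergence, it suffices to prove (2.3) with $\Theta$ replaced by $h/\sqrt n$, for each fixed matrix $h$.

By the inverse function theorem, $I+\Theta=\operatorname{diag}(\lambda_1,\dots,\lambda_m)A$. Here $\lambda_k\to1$, and $A$ is a product in a fixed order of shears $A_{kl}(z_{kl})$ with $\sqrt n z_{kl}\to h_{kl}$. Put $S'=AS$, and let $p$ be the density of $S$.

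Each shear generates a strongly continuous group of isometries of $L^2(\mathbb R^m)$. By A2, the map $z\mapsto\sqrt{p\circ A_{kl}(-z)}$ has derivative $\frac12\phi_k(x_k)x_l\sqrt p$ at zero. Telescoping shows that $\sqrt n(\sqrt{p\circ A^{-1}}-\sqrt p)$ converges in $L^2$. Hence the law of the sample of $S'$ is contiguous to that of the sample of $S$ [23, Lemma 25.14].

Suppose for a moment that $S'$ has the law of $S$. Since $Y_k=\lambda_kS_k'$, Proposition 5.2 and Chebyshev's inequality, applied conditionally on the sample of $S_i'$, give

$$U_{ij}=P_n[\phi_i(S_i')S_j']+o_P(n^{-1/2}),\qquad \hat a_{ij}=a_{ij}+o_P(1).$$

By contiguity, both statements also hold under the actual law of $S'$.

Let $u(x)=\phi_i(x_i)x_j$. For $u_0\in C_c^\infty$, Taylor's formula and integration by parts give

$$\sqrt nP_n[u_0(S')-u_0(S)]\ \longrightarrow\ \sum_{k\ne l}h_{kl}\,\mathbb E[u_0(S)\phi_k(S_k)S_l]$$

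in probability. Put $u_1=u-u_0+Pu_0$. As $u_0\to u$ in $L^2(P)$, the variable $\sqrt nP_nu_1(S)$ becomes small in probability. By contiguity, so does $\sqrt nP_nu_1(S')$ for large $n$. The last display therefore holds for $u$, with limit $a_{ij}h_{ij}+h_{ji}$. Thus

$$U_{ij}=P_n[\phi_i(S_i)S_j]+a_{ij}\Theta_{ij}+\Theta_{ji}+o_P(n^{-1/2}).$$

It follows that $\hat\Theta_{ij}=\Theta_{ij}-P_n\ell_{ij}+o_P(n^{-1/2})$ for all pairs, and (4.2) gives (2.3). ∎

### 4.2. *Proof of (b).*

It suffices to treat an arbitrary sequence of points of $\mathcal U$, and we may pass to subsequences. By A2 and B1–B3, the functions $\log r_k$ are bounded in $H^2$ on each bounded interval. Along a subsequence, $\log r_k$ and $\phi_k$ thus converge locally uniformly. By B1, B2 and B4, the limit satisfies A1 and A2. Proposition 5.1 now gives $\max|\Theta_{kl}|\le bn^{-1/2}$ w.o.p.

Let $f_k$ be the estimate (2.6) computed from the unobserved sample of $S_k$. Put

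$$\delta_k=f_k-\phi_k,\qquad U^0_{ij}=P_n[f_i(S_i)S_j],\qquad Z_{ij}=P_n[\delta_i(S_i)S_j].$$

Apply Proposition 5.3 with $\epsilon$ equal to row $i$ of $\Theta$. Since $Y_j=S_j+\sum_k\Theta_{jk}S_k$, it gives

$$U_{ij}=U^0_{ij}+a_{ij}\Theta_{ij}+\Theta_{ji}+O_\prec(n^{-1/2}\vartheta_i),\qquad \hat a_{ij}=a_{ij}+O_\prec(\vartheta_i).$$

Also $U_{ij}^0\prec n^{-1/2}$, by Hoeffding's inequality given the sample of $S_i$. These bounds hold for all pairs, so (4.2) yields

$$T_{ij}-P_n\ell_{ij}=-\frac{a_{ji}Z_{ij}-Z_{ji}}{D_{ij}}+O_\prec\big(n^{-1/2}(\vartheta_i+\vartheta_j)\big). \tag{4.3}$$

The function $\delta_i$ is independent of the sample of $S_j$. By (5.1),

$$n\,\mathbb EZ_{ij}^2=\sigma_j^2\,\mathbb EP_n\delta_i^2\le(1+o(1))\sigma_j^2\rho_{ni},$$

and likewise for $Z_{ji}$. For the cross term, put $\mu_k=\mathbb E[\delta_k(S_k^1)S_k^1]$ and $\mu_k'=\mathbb E[\delta_k(S_k^1)S_k^2]$. Independence and exchangeability give

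$$n\,\mathbb E[Z_{ij}Z_{ji}]=\mu_i\mu_j+(n-1)\mu_i'\mu_j' .$$

By (5.1), $\mu_k\prec\vartheta_k$ and $\mu_k+(n-1)\mu_k'=n\,\mathbb E[P_n\delta_k\cdot P_nS_k]\prec\sqrt n\,\vartheta_k$. The cross term is therefore $O_\prec(\vartheta_i\vartheta_j)$. Together with (4.1) and (4.3), this proves the bound on $\mathrm{Rem}_n$.

In particular, $\mathbb ET_{ij}^2=O(1/n)$, and $G$ is matched w.o.p. The equivariant case of Proposition 5.4 then gives $n\,\mathbb E[T_{ij}P_n\ell_{ij}]=V_{ij}+O(1/n)$. Expanding the square in $\mathrm{Rem}_n$ shows that $\mathrm{Rem}_n=\mathrm{Exc}_n+O(1/n)$. ∎

### 4.3. *Proof of (c).*

Fix a small $\varepsilon>0$. Draw $r_i$ and $r_j$ independently from the priors of Proposition 5.5, and keep the other densities at their centres. Independently, draw $W$ from a density $\varpi$ with $\sqrt\varpi\in C_c^\infty(\mathcal W)$. Here $\mathbb E$ includes these draws. A star marks a constant evaluated at $(r_{*i},r_{*j})$, and $D=D_{ij}^*$.

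Let $\mathcal G$ be the event that $r\in\mathcal U$ and $|J_k-J_k^*|\le b^C\vartheta_k$ for $k=i,j$. For a suitable $C$ it holds w.o.p., and $R_n(r)/R_n(r^\circ)\to1$ uniformly on it.

Let $\bar\phi_k^t$ be the posterior mean of $\phi_k(S_k^t)$ given the sample of $S_k$. Put

$$\mathcal B_k=\mathbb E\{\phi_k(S_k^1)-\bar\phi_k^1\}^2,\qquad \Delta_{kl}=\sum_t\phi_k(S_k^t)S_l^t,\qquad\bar\Delta_{kl}=\sum_t\bar\phi_k^tS_l^t .$$

Then $\bar\Delta_{kl}$ is the conditional mean of $\Delta_{kl}$ given $W$, all sources and any randomization. The samples of $S_i$ and $S_j$ are independent, and their variances are nonrandom. Moreover, $\mathbb E[\bar\phi_k^tS_k^{t'}]=\mathbb E[\phi_k(S_k^t)S_k^{t'}]=1\{t=t'\}$. We obtain the exact identities

$$\mathbb E\bar\Delta_{ij}^2=n(\mathbb Ea_{ij}-\sigma_j^2\mathcal B_i),\qquad \mathbb E[\bar\Delta_{ij}\bar\Delta_{ji}]=n, \tag{4.4}$$

$$\mathbb E(\Delta_{ij}-\bar\Delta_{ij})^2=n\sigma_j^2\mathcal B_i,\qquad \mathbb E[(\Delta_{ij}-\bar\Delta_{ij})(\Delta_{ji}-\bar\Delta_{ji})]=0, \tag{4.5}$$

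and their versions with $i$ and $j$ exchanged. By Proposition 5.5,

$$\mathcal B:=\frac{a_{ji}^{*2}\sigma_j^2\mathcal B_i+\sigma_i^2\mathcal B_j}{D^2}\ge(1-C_0\varepsilon-o(1))R_n(r^\circ).$$

*The remainder.* Let $\ell^*$ be (2.2) with starred coefficients and the true scores. For any estimate, $T_{ij}$ is a function of $W$, the sources and the randomization. Hence (4.5) gives $n\,\mathbb E(T_{ij}-P_n\ell^*)^2\ge\mathcal B$. On $\mathcal G$ we have $P(\ell_{ij}-\ell^*)^2=o(R_n)$. The prior mean of $\mathrm{Rem}_n1_{\mathcal G}$ is therefore at least $\mathcal B-o(R_n)$.

*The excess risk.* Take $\tilde T$ and $\zeta_{kl}$ from Proposition 5.4, and set

$$\Psi=-\{a_{ji}^*(\bar\Delta_{ij}+\zeta_{ij})-(\bar\Delta_{ji}+\zeta_{ji})\}/(nD).$$

Apply that proposition for each $r$, average over $r$, and condition as above. This gives $n\,\mathbb E[\tilde T\Psi]=V_{ij}^*+O(\mathbb ET_{ij}^2)$. By (4.4),

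$$n\,\mathbb E\Psi^2=V_{ij}^*+\mathbb EQ-\mathcal B+O(1/n),\qquad Q=\frac{a_{ji}^{*2}(a_{ij}-a_{ij}^*)+(a_{ji}-a_{ji}^*)}{D^2}.$$

Since $T_{ij}^2\ge\tilde T^2\ge2\tilde T\Psi-\Psi^2$, we get

$$(n+C)\,\mathbb ET_{ij}^2\ge V_{ij}^*-\mathbb EQ+\mathcal B-O(1/n).$$

The right side is bounded, so $n+C$ may be replaced by $n$. On $\mathcal G$, Taylor's formula gives $V_{ij}=V_{ij}^*-Q+o(R_n)$. Thus the prior mean of $\mathrm{Exc}_n1_{\mathcal G}$ is also at least $\mathcal B-o(R_n)$.

All these bounds are uniform over estimates. Letting $\varepsilon\to0$ proves (c). ∎

### 4.4. *The diagonal.*

Suppose, as in [6], that $|S_i|$ has median one. Suppose also that $\bar r=r_i(1)+r_i(-1)>0$, which is necessary for the information matrix of [6] to be invertible. The expansion (2.3) is unaffected by this change of scale.

Let $Y$ be the recovered source $i$, and put $\hat\beta=P_n[Y\operatorname{sgn}(\operatorname{med}|Y|-|Y|)]/P_nY^2$. Divide the corresponding row of $\hat W$ by the empirical quantile $\hat q$ of $|Y|$ at level $(1+\hat\beta P_nY)/2$. To analyze this we may take $Y=S_i+\sum_jT_{ij}S_j$.

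Half-spaces form a Donsker class, $r_i$ is uniformly continuous, and the sources are centred. Hence, uniformly as $q\to1$,

$$P_n(|Y|\le q)=P_n(|S_i|\le1)+(q-1)\bar r+o_P(n^{-1/2}+|q-1|).$$

Also $P_nY=P_nS_i+o_P(n^{-1/2})$, and $\hat\beta\to\beta=\mathbb E[S_i\operatorname{sgn}(1-|S_i|)]/\sigma_i^2$. The new diagonal entry is therefore

$$1/\hat q=1+P_n[\operatorname{sgn}(1-|S_i|)-\beta S_i]/(2\bar r)+o_P(n^{-1/2}).$$

This is the efficient expansion given by formulas (2.6)–(2.8) and (3.3) of [6].

## 5. Propositions 5.1–5.5.

**Proposition 5.1.** *Let $W=I$. Suppose that the source densities, which may depend on $n$, satisfy A2, have bounded variances, and converge weakly to densities satisfying A1 and A2. Then $W^{(0)}=\Lambda(I+\Theta^0)$, with $\Lambda$ a signed permutation matrix and $\Theta^0=O_P(n^{-1/2})$. Under B1, $\|\Theta^0\|\le n^{-1/2}\log^Cn$ w.o.p.*

*Proof.* Intersections of two half-spaces form a Vapnik–Chervonenkis class. So $\sup_B|\Gamma(B,P_n)-\Gamma(B,P)|$ has mean $O(n^{-1/2})$, and by the bounded differences inequality it is at most $n^{-1/2}\log n$ w.o.p. Since $\Gamma(I,P)=0$, twice this supremum bounds $\Gamma(W^{(0)},P)$.

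We claim that, for large $n$ and all $B$ with rows of unit length, $\Gamma(B,P)$ is at least a constant times the distance from $B$ to the signed permutation matrices. If not, there is a convergent subsequence $B_n\to B$ along which the ratio tends to zero. For $u,v\in C_c^\infty$,

$$|\operatorname{Cov}(u(B_{ni}S),v(B_{nj}S))|\le\|u'\|_1\|v'\|_1\,\Gamma(B_n,P).$$

Thus $BS$ has pairwise independent components under the limit law. By the Darmois–Skitovich theorem (see [7]), a source occurring in two of these components is Gaussian. There is at most one such source, and zero covariance excludes it too. Hence $B$ is a signed permutation matrix.

After permuting and rescaling rows, write $B_n=I+z_nh_n$. Here $h_n$ has zero diagonal and unit norm, $z_n\to0$ is comparable to the distance above, and we may assume $h_n\to h$. Divide the covariance by $z_n$ and use Taylor's formula. Under the limit law,

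$$h_{ij}\,\mathbb Eu'(S_i)\,\mathbb E[S_jv(S_j)]+h_{ji}\,\mathbb E[S_iu(S_i)]\,\mathbb Ev'(S_j)=0$$

for all $u,v$. Integration by parts gives $h_{ij}\phi_i(S_i)S_j+h_{ji}\phi_j(S_j)S_i=0$ almost surely. By (2.1), $h=0$, a contradiction.

The claim controls the directions of the rows of $W^{(0)}$. Their lengths are controlled by the constraint $P_n|W^{(0)}_kS|=1$ and by $P_n|S_k|=1+O_P(n^{-1/2})$. Under B1, truncation and Hoeffding's inequality bound the last error by $n^{-1/2}\log^Cn$ w.o.p. ∎

**Proposition 5.2.** *Let a real variable $S$ satisfy A2, let $\lambda_n\to1$ be nonrandom, and compute $\hat\phi$ from $\lambda_nS^1,\dots,\lambda_nS^n$. Then $P_n\{\hat\phi(\lambda_nS)-\phi(S)\}^2\to0$ in probability.*

*Proof.* In this proof let $r$ and $\phi$ refer to $\lambda_nS$. It suffices to show that $P_n(\hat\phi-\phi)^2\to0$. The functions $x^2$ and $\phi^2$ are uniformly integrable along the sequence. We use the set $\mathcal C$ and the function $d$ of the Appendix.

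By (A.1), on $\mathcal C$,

$$|\hat\phi-\phi|\le(4b|d|+|d'|)/r+|\phi-[\phi]_b| .$$

The right side tends to zero in $L^2(P)$ on $\mathcal C$, by (A.2) and Lemma A.4. That lemma also gives $b^2P(\mathcal C^c)\to0$. Hence $P(\hat\phi-\phi)^2\to0$ in probability.

The function $\hat\phi$ depends on $O_\prec(n^{1/4})$ coefficients, each bounded by $\sqrt b$, with Lipschitz constant $n^C$. So Lemma A.1 gives $(P_n-P)(\hat\phi-g)^2\to0$ for each fixed $g\in C_c^\infty$. Approximating $\phi$ by $g$ and using Markov's inequality for $P_n(\phi-g)^2$ finishes the proof. ∎

For the next proposition, fix a source $i$. For $\epsilon\in\mathbb R^m$ with $\max|\epsilon_k|\le bn^{-1/2}$, put $Y_\epsilon=S_i+\epsilon^TS$. Let $f^\epsilon$ be the estimate (2.6) computed from the sample of $Y_\epsilon$, and let $\delta=f^0-\phi_i$. The constants $N,\rho_n,\vartheta$ refer to $\mathcal R_i$.

**Proposition 5.3.** *Along any sequence in $\mathcal U$, the following hold w.o.p., uniformly in $\epsilon$, for all $k$ and all $j\ne i$:*

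$$P_n\delta(S_i)^2\le(1+o(1))\rho_n,\qquad |P_n\delta(S_i)|+|P_n[\delta(S_i)S_i]|\prec\vartheta, \tag{5.1}$$

$$|P_nf^\epsilon(Y_\epsilon)^2-J_i|+|P_n[f^\epsilon(Y_\epsilon)S_k]-1\{k=i\}|\prec\vartheta, \tag{5.2}$$

$$P_n[f^\epsilon(Y_\epsilon)S_j]=P_n[f^0(S_i)S_j]+a_{ij}\epsilon_j+O_\prec(n^{-1/2}\vartheta). \tag{5.3}$$

*The $o(1)$ is nonrandom.*

*Proof.* Write $r=r_i$, $\phi=\phi_i$ and $\kappa=(N/n)^{1/2}$. Lemma A.4 and (A.2) give

$$\|d\|_*\prec\kappa,\qquad \|d'\|_*^2\le(1+o(1))\rho_n,\qquad P(\mathcal C^c)\prec1/n .$$

*Population bounds.* On $\mathcal C$ we have $|\phi|\le b/2$. The clipping in $[\phi-d'/r]_b$ can thus act only where $|d'/r|\ge1$. By (A.1), on $\mathcal C$,

$$|\delta|\le|d'|/r+4b|d|/r,\qquad |\delta+d'/r|\le(d'/r)^2+4b|d|/r .$$

The first inequality gives $P\delta^2\le(1+o(1))\rho_n$. For $q(x)$ equal to $1$, $x$ or $\phi(x)$, the second gives

$$P[\delta q]=-\int_{\mathcal C}d'q+O_\prec(\kappa+\rho_n).$$

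Extending the integral to the line costs $O_\prec(\|d'\|_*P(\mathcal C^c)^{1/2})$. Further, $\int d'q=-\int dq'\prec\kappa$, because $\int_{I_\nu}q'^2r\prec1$ on regular windows by Lemma A.3. Hence

$$P[\delta q]\prec\vartheta . \tag{5.4}$$

*Empirical fluctuations.* Consider the event $\{S_i\in\mathcal C,\ \max_k|S_k|\le M_n\}$. Its complement has $P$- and $P_n$-measure $O_\prec(1/n)$. On this event, $f^\epsilon(Y_\epsilon)$ involves only regular windows. By Lemma A.5 it involves, w.o.p., only a nonrandom set of $O_\prec(N)$ coefficients. These are bounded by $\sqrt b$, and the dependence on them and on $\epsilon$ is $n^C$-Lipschitz. Lemma A.1 therefore gives

$$(P_n-P)h\prec\kappa(Ph^2)^{1/2}+\kappa^2 \tag{5.5}$$

for each of the functions

$$\delta^2,\quad\delta,\quad\delta S_i,\quad f^\epsilon(Y_\epsilon)^2,\quad f^\epsilon(Y_\epsilon)S_k,\quad\{f^\epsilon(Y_\epsilon)-f^0(S_i)\}S_j .$$

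The first three choices, with the population bounds, prove (5.1). The next two, with (5.4) and (A.6), prove (5.2).

*The drift.* By (A.6), the last choice makes the right side of (5.5) $O_\prec(\kappa^2)$, and $\kappa^2\le n^{-1/2}\vartheta$. Since $P[f^0(S_i)S_j]=0$, it remains to evaluate $P[f^\epsilon(Y_\epsilon)S_j]$.

Let $\epsilon(z)$ be $\epsilon$ with its $j$th entry replaced by $z$. The function $z\mapsto P[f^\epsilon(Y_{\epsilon(z)})S_j]$ vanishes at $z=0$. As $f^\epsilon$ is bounded and Lipschitz, we may differentiate it and integrate by parts in $S_i$. For $|z|\le|\epsilon_j|$, its derivative is

$$(1+\epsilon_i)^{-1}P[f^\epsilon(Y_{\epsilon(z)})\phi(S_i)S_j^2]=a_{ij}+O_\prec(\vartheta),$$

by (A.6) and (5.4). Integrating over $z$ proves (5.3). ∎

**Proposition 5.4.** *Fix $i\ne j$ and densities satisfying A2. Draw $W$, independently of the sources, from a density $\varpi$ such that $\sqrt\varpi$ is smooth and compactly supported in the nonsingular matrices. Put*

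$$\Delta_{kl}=\sum_t\phi_k(S_k^t)S_l^t,\qquad \zeta_{kl}=\frac{d}{dz}\log\varpi(A_{kl}(-z)W)\Big|_{z=0}.$$

*Then $\zeta_{kl}$ has mean zero and finite variance. There is a function $\tilde T$ of $G$, equal to $T_{ij}$ when $G$ is matched and satisfying $|\tilde T|\le|T_{ij}|$, such that for every estimate*

$$\mathbb E[\tilde T(\Delta_{ij}+\zeta_{ij})]=-1+O(\mathbb ET_{ij}^2),\qquad \mathbb E[\tilde T(\Delta_{ji}+\zeta_{ji})]=O(\mathbb ET_{ij}^2).$$

*The constants depend only on $m$. For an equivariant estimate, the same holds for fixed $W$ with the $\zeta$'s omitted.*

*Proof.* A representation $G=\Lambda(I+T')$, with $\Lambda$ as in Section 2.1 and $T'$ of zero diagonal, is still unique when $\max|T'_{kl}|<1$. On this set let $\tilde T=T'_{ij}\varphi(T')$, and elsewhere let $\tilde T=0$. Here $\varphi$ is a smooth cutoff with values in $[0,1]$, compactly supported in $\{\max|T'_{kl}|<1\}$ and equal to one near $\{\max|T'_{kl}|\le1/2\}$.

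Then $\tilde T$ is a smooth function of the rows of $G$, viewed as points of projective space. So $\partial_{kl}\tilde T=\frac d{dz}\tilde T(GA_{kl}(z))|_{z=0}$ is bounded. It vanishes if $G$ has a zero row.

For matched $G$, right multiplication by $A_{ij}(z)$ changes $T_{ij}$ to $T_{ij}+z$. Right multiplication by $A_{ji}(z)$ changes it to $T_{ij}/(1+zT_{ij})$. For unmatched $G$ we have $T_{ij}=1$. In all cases,

$$|\partial_{ij}\tilde T-1|+|\partial_{ji}\tilde T|\le CT_{ij}^2 .$$

Now multiply $W$ and every $S^t$ on the left by $A_{kl}(z)$. This preserves Lebesgue measure and the data, and sends $G$ to $GA_{kl}(-z)$. The transformed joint density is differentiable in $L^1$ at $z=0$, with score $\Delta_{kl}+\zeta_{kl}$. Differentiating the change of variables formula gives

$$\mathbb E[\tilde T(\Delta_{kl}+\zeta_{kl})]=-\mathbb E\,\partial_{kl}\tilde T,$$

which proves both assertions. For an equivariant estimate, $G$ does not depend on $W$, so $\mathbb E[\tilde T\zeta_{kl}]=0$. ∎

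**Proposition 5.5.** *Fix a class $\mathcal R$ and a small $\varepsilon>0$. For large $n$ there are a density $r_*$ and a prior on densities $r$ satisfying A2 with the following properties.*

(i) *$J(r_*)\to J(r^\circ)$, $\ \sigma^2(r)=\sigma^2(r_*)\to\sigma^2(r^\circ)$, and $J(r)\le n^C$.*

(ii) *W.o.p. under the prior, $r\in\mathcal R$ and $J(r)-J(r_*)\prec\vartheta$.*

(iii) *The Bayes risk for estimating $\phi(S^1)$ from a sample $S^1,\dots,S^n$ from $r$ is at least $(1-C_0\varepsilon)\rho_n$, where $C_0$ depends only on $s$.*

*Proof. The base density.* We first give $r^\circ$ nearly the heaviest tails that B1 allows. Let $q_1(x)=\exp\{-(1+x^2)^{\alpha/2}\}/(1+x^2)$. Choose an even $q_0\in C_c^\infty$ having the same integrals as $q_1$ against $1$ and $|x|$. Put

$$r_*=r^\circ+(q_1-q_0)/b .$$

Outside the support of $q_0$, each ratio $r_*^{(p)}/r_*$ is a convex combination of the corresponding ratios for $r^\circ$ and $q_1$. Hence the derivatives of its score $\phi_*$ up to order $s$ are polynomially bounded, uniformly in $n$. They converge locally uniformly to those of $\phi^\circ$.

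By dominated convergence, $J(r_*)$ and $\sigma^2(r_*)$ converge as stated, and the left side of B3 tends to zero for $r_*$. Conditions B1 and B2 hold with a fixed margin; for B2, use the convex combination and $\alpha\le K$. Finally, for some $c>0$,

$$r_*(x)\ge n^cN^3/n\qquad\text{for }|x|\le(1-\varepsilon)x_n . \tag{5.6}$$

*The prior.* In this proof, $I_\nu=(\nu/b,(\nu+1)/b)$ runs over the intervals contained in the range (5.6). On $I_\nu$, the functions $r_*$ and $w$ equal constants $r_\nu$ and $w_\nu$ up to factors $1+o(1)$. Take $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$ and $\int\chi\ge1-\varepsilon$. Put

$$\chi_\nu(x)=\chi(bx-\nu),\qquad e_k(x)=\sqrt{2b}\cos(\omega_kx),\qquad N_\nu=Nw_\nu^{-1/(2s)} .$$

For $\varepsilon N_\nu\le\omega_k<N_\nu$, define

$$g_{\nu k}=\omega_k^{-3}(\chi_\nu e_k)''',\qquad \varsigma_{\nu k}^2=(1-\varepsilon)\frac{r_\nu}{n}\{(N_\nu/\omega_k)^s-1\}.$$

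Let $\xi_{\nu k}$ be i.i.d. and bounded, with mean zero, variance one, and a smooth density of Fisher information at most $1+\varepsilon$. A smoothly truncated normal law will do. Set

$$r=r_*+g,\qquad g=\sum\theta_{\nu k}g_{\nu k},\qquad \theta_{\nu k}=\varsigma_{\nu k}\xi_{\nu k}.$$

The perturbation $g$ is orthogonal to $1,x,|x|$ and $x^2$. On $I_\nu$ we always have $|g|/r_\nu\prec N/\sqrt{nr_\nu}\prec N^{-1/2}$. So $r/r_*\to1$ uniformly, and A2, B1 and (i) follow.

*Membership in the class.* Put $u=g/r_*$ and $\kappa_\nu=\{N/(nr_\nu)\}^{1/2}$. By (5.6), $N\kappa_\nu\le n^{-c/2}$. Leibniz's rule gives

$$g_{\nu k}^{(p)}=\omega_k^{-3}\chi_\nu e_k^{(p+3)}+O_\prec(N^{p-1}).$$

Hoeffding's inequality on a polynomially fine grid then gives $\sup_{I_\nu}|u^{(p)}|\prec N^p\kappa_\nu$ for $p\le s+1$. Since $\phi=\phi_*-\{\log(1+u)\}'$, condition B2 holds w.o.p. The same argument, applied to the Leibniz remainders, shows that on $I_\nu$

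$$\phi^{(s)}=\phi_*^{(s)}-\frac{\chi_\nu}{r_*}\sum_k\theta_{\nu k}\,\omega_k^{-3}e_k^{(s+4)}+O_\prec(N^s\kappa_\nu).$$

The error term has squared $L^2(wr)$ norm $O_\prec(N^{-2})$ in total. The functions $\omega_k^{-s-4}e_k^{(s+4)}$ are orthonormal on $I_\nu$. So, w.o.p., the left side of B3 is at most

$$(1+o(1))\sum_{\nu,k}\frac{w_\nu}{r_\nu}\varsigma_{\nu k}^2\omega_k^{2s+2}\xi_{\nu k}^2+o(1).$$

Comparison with an integral bounds the mean of this sum by

$$(1-\varepsilon+o(1))\frac{s\Upsilon_nN^{2s+3}}{\pi(s+3)(2s+3)n}=(1-\varepsilon+o(1))L .$$

Each summand is $O_\prec(1/N)$, so Hoeffding's inequality gives B3 w.o.p. Integration by parts also gives

$$J(r)-J(r_*)=\int g\,(2\phi_*'-\phi_*^2)+\int\frac{u'^2r_*}{1+u}\prec(N/n)^{1/2}+N^3/n .$$

This proves (ii).

*The Bayes risk.* An estimate of $\phi(S^1)$ is a function $\check\phi$, built from $S^2,\dots,S^n$ and evaluated at $S^1$. Its risk is $\mathbb E\int(\check\phi-\phi)^2r$. Let $\beta_{\nu k}=\int_{I_\nu}\phi e_k$, and define $\check\beta_{\nu k}$ likewise. By Bessel's inequality, the risk is at least

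$$(1-o(1))\sum_{\nu,k}r_\nu\,\mathbb E(\check\beta_{\nu k}-\beta_{\nu k})^2 .$$

The van Trees inequality [11] bounds the Bayes risk for a smooth function $\beta(\theta)$ below by $(\mathbb E\beta')^2$, divided by the sum of the mean sample information and the prior information. Apply it to $\theta_{\nu k}$, conditionally on the other coordinates. The information in one observation is $\int g_{\nu k}^2/r\le(1+o(1))/r_\nu$. The prior information is at most $(1+\varepsilon)/\varsigma_{\nu k}^2$. Finally,

$$\Big|\frac{\partial\beta_{\nu k}}{\partial\theta_{\nu k}}\Big|=\Big|\int\frac{g_{\nu k}e_k'}{r}\Big|\ge(1-2\varepsilon-o(1))\frac{\omega_k}{r_\nu},$$

and this derivative has constant sign. The risk is thus at least

$$\frac{1-O(\varepsilon)}{n}\sum_{\nu,k}\omega_k^2\{1-(\omega_k/N_\nu)^s\}\ge(1-O(\varepsilon))\frac{s\Upsilon_nN^3}{3\pi(s+3)n}.$$

Here we used that the integral of $w^{-3/(2s)}$ over the range (5.6) is at least $(1-\varepsilon)\Upsilon_n$. By (4.1), this is (iii). ∎

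## 6. Conclusion.

To first order, the separating directions in ICA can be estimated as though the source densities were known. Theorem 3.1 gives the exact price of not knowing them at the next order, and shows that adapting to their smoothness and tails adds nothing to that price. The second-order statements concern fixed $m$, integer smoothness and stretched exponential tails. Polynomial tails are covered only by the first-order statement. The estimate was designed for asymptotic analysis, and we make no claim about its performance in small samples.

## APPENDIX

### A.1. Some useful formulas.

For $r\ge1/n$,

$$|F(u,v)-F(r,v)|\le4b|u-r|/r . \tag{A.1}$$

This is trivial if $|u-r|\ge r/2$. Otherwise it follows from $|[\lambda z]_b-[z]_b|\le b|\lambda-1|$, with $\lambda=r/\max(u,n^{-1})$.

Let $r$ be the density of the sample used in (2.6). Put

$$r_\nu=r(\nu/b),\qquad c_{\nu k}=\mathbb E\hat c_{\nu k},\qquad v_\nu=\mathbb E\hat v_\nu,\qquad I_\nu^*=\{x:|bx-\nu|\le2\}.$$

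The $c_{\nu k}$ are the Fourier coefficients of $\chi_\nu r$. Call $\nu$ *regular* if

$$|\nu|\le b^2,\qquad r_\nu\ge b^2/n,\qquad \max_{I_\nu^*}r\le2\min_{I_\nu^*}r .$$

For such $\nu$, $v_\nu\asymp br_\nu/n$. Let $\mathcal C$ be the set of $x$ such that every $\nu$ with $x\in I_\nu^*$ is regular. From now on, sums over $\nu$ run over regular windows. Define

$$d=\sum_\nu\chi_\nu d_\nu,\qquad d_\nu=\operatorname{Re}\sum_k(\tilde c_{\nu k}-c_{\nu k})e_k .$$

Then $d=\hat r-r$ on $\mathcal C$. Write $\|u\|_*^2=\int u^2/r$, the integral being over the regular windows.

Let $\bar\omega_l=\pi b^2(|l|+1)$. For $k$ in block $l$ we have $|\omega_k|\le\bar\omega_l\le|\omega_k|+2\pi b^2$. For $p=0,1$, put

$$\mathcal S_p=\sum_\nu r_\nu^{-1}\sum_l\bar\omega_l^{2p}\|\tilde{\mathbf c}_{\nu l}-\mathbf c_{\nu l}\|^2 .$$

Let $\mu\le2$ be the largest value of $r_\nu/\min_{I_\nu}r$. The Cauchy–Schwarz inequality, $\sum\chi_\nu^2\le1$ and Parseval's identity give

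$$\|d\|_*^2\le\mu\mathcal S_0,\qquad \|d'\|_*\le(\mu\mathcal S_1)^{1/2}+Cb\,\mathcal S_0^{1/2}. \tag{A.2}$$

### A.2. Supporting lemmas for Propositions 5.2 and 5.3.

We treat two cases together.

- In *case I*, $r$ is the rescaled density of Proposition 5.2. We set $s=0$ and $N=n^{1/5}$, and fix $g\in C_c^\infty$.
- In *case II*, $r\in\mathcal R$ and $g=\phi^{\circ(s)}$.

In both cases $r$ is bounded. In case II, a regular window has probability at least $b/n$, so it meets $[-M_n,M_n]$. On $[-M_n-1,M_n+1]$ we have $|\phi|\le\sqrt b$ by B2. Hence $r/r_\nu=1+o(1)$ on $I_\nu^*$, uniformly over windows meeting $[-M_n,M_n]$. In particular, $\mu=1+o(1)$.

**Lemma A.1.** *Let $\mathcal H$ be a nonrandom class of functions bounded by $\beta$. Suppose that it has a sup-norm $\beta/n$-net of size $e^\eta$, with $\eta\ge1$. Then, uniformly in $h\in\mathcal H$,*

$$(P_n-P)h\prec(\eta Ph^2/n)^{1/2}+\beta\eta/n .$$

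*Proof.* Apply Bernstein's inequality at level $\eta+\log^2n$ to each point of the net, and take a union bound. Passing from the net to $\mathcal H$ costs $O(\beta\eta/n)$. ∎

**Lemma A.2.** *W.o.p., for all regular $\nu$ and $|l|\le n^{1/4}$, we have $|\hat v_\nu/v_\nu-1|\le\gamma^3$ and*

$$\|\tilde{\mathbf c}_{\nu l}-\mathbf c_{\nu l}\|^2\le(1+9\gamma)\min_\lambda\{\lambda^2v_\nu+(1-\lambda)^2\|\mathbf c_{\nu l}\|^2\}. \tag{A.3}$$

*Moreover, $\|\mathbf c_{\nu l}\|^2\le\gamma v_\nu/2$ implies $\|\hat{\mathbf c}_{\nu l}\|^2\le(1+2\gamma/3)\hat v_\nu$.*

*Proof.* Drop the indices and put $\boldsymbol\xi=\hat{\mathbf c}-\mathbf c$. This is a mean of i.i.d. centred vectors of norm at most $\beta=2b$. Their variance in any direction is at most $\varsigma^2=2r_\nu$. By regularity, both $\varsigma/\sqrt n$ and $\beta/n$ are $O(\sqrt{v/b})$. Also

$$\mathbb E\|\boldsymbol\xi\|^2=v-\|\mathbf c\|^2/n=v(1-O(b^{-2})).$$

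Talagrand's inequality [18, Theorem 4] states that, for $0<\eta<1$, with probability at least $1-2e^{-x}$,

$$\big|\|\boldsymbol\xi\|-\mathbb E\|\boldsymbol\xi\|\big|\le\eta\,\mathbb E\|\boldsymbol\xi\|+C\varsigma\sqrt{x/n}+C\beta x/(\eta n).$$

Take $\eta=\gamma^4$ and $x=\log^2n$. Since $\|\boldsymbol\xi\|\le2b$, this also gives $\operatorname{Var}\|\boldsymbol\xi\|=O(\gamma^8v)$. Using Bernstein's inequality for the other two quantities, we find that w.o.p.

$$|\|\boldsymbol\xi\|^2-v|\le\gamma^3v,\qquad |\langle\boldsymbol\xi,\mathbf c\rangle|\le\gamma^3\sqrt v\,\|\mathbf c\|,\qquad |\hat v-v|\le\gamma^3v .$$

With $\theta=\|\mathbf c\|^2/v$, it follows that $\|\hat{\mathbf c}\|^2=\hat v(1+\theta)(1+O(\gamma^3))$. The minimum in (A.3) equals $v\theta/(1+\theta)$.

If $\theta\le\gamma/2$, the last assertion follows, and $\tilde{\mathbf c}=0$. The error is then $v\theta$, so (A.3) holds.

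If $\theta>\gamma/2$, note that the shrinkage factor $\hat\lambda$ is within $2\gamma/(1+\theta)$ of $\theta/(1+\theta)$. The error is at most

$$(1+2\gamma^3)v\{\hat\lambda^2+(1-\hat\lambda)^2\theta\}\le(1+2\gamma^3)v\,\frac{\theta+4\gamma^2}{1+\theta},$$

which again gives (A.3). ∎

For $|l|>n^{1/4}$, the inequality (A.3) holds trivially with $\lambda=0$ in place of the minimum.

**Lemma A.3.** *For regular $\nu$, we have $\|r\|^2_{H^{s+1}(I_\nu^*)}\prec r_\nu$ and $\sum_l\bar\omega_l^{2s+2}\|\mathbf c_{\nu l}\|^2\prec r_\nu$. Further,*

$$\sum_{|l|>\sqrt N}\bar\omega_l^{2s+2}\|\mathbf c_{\nu l}\|^2\le(1+o(1))\int\chi_\nu^2(\phi^{(s)}-g)^2r^2+O_\prec(r_\nu/N). \tag{A.4}$$

*In case II, also $\int_{I_\nu^*}\phi'^2r\prec1$.*

*Proof.* Put $u_\nu=(\chi_\nu r)^{(s+1)}+\chi_\nu(\phi^{(s)}-g)r$. We show that the first bound holds and that $\|u_\nu\|_{H^1}^2\prec r_\nu$. In case I, both follow from $J<\infty$ and $u_\nu=\chi_\nu'r-\chi_\nu gr$.

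In case II, on $I_\nu^*$ we have $|\phi|\le b$ and $\|\phi^{(s)}\|_2^2\le C/r_\nu$. The Gagliardo–Nirenberg inequality [19] on the unit interval states that

$$\|u^{(p)}\|_{2s/p}\le C\|u\|_\infty^{1-p/s}\|u^{(s)}\|_2^{p/s}+C\|u\|_\infty,\qquad 0<p\le s .$$

Rescale it to $I_\nu^*$ and apply Hölder's inequality. Every product $\prod_a\phi^{(p_a)}$ with boundedly many factors and total order $\sum p_a\le s$ then has squared $L^2(I_\nu^*)$ norm $O_\prec(1/r_\nu)$.

For $p\le s+1$, the ratio $r^{(p)}/r$ is a sum of such products. The function $r^{(s+1)}/r+\phi^{(s)}$ involves only products of total order at most $s-1$, so it can be differentiated once more. Since $g,g'\prec1$ on $I_\nu^*$, the two bounds follow, as does the last assertion of the lemma.

Parseval's identity gives the second assertion. The part of $u_\nu$ in blocks $|l|>\sqrt N$ has norm at most $\|u_\nu'\|_2/\sqrt N$. On these blocks, $\bar\omega_l=(1+o(1))|\omega_k|$. Now (A.4) follows from $(x+y)^2\le(1+\gamma)x^2+(1+1/\gamma)y^2$. ∎

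**Lemma A.4.** *In case I, $P(\mathcal C^c)=o(b^{-2})$, $\mathcal S_0\prec n^{-2/5}$, and $\mathcal S_1\to0$ in probability. In case II, $P(\mathcal C^c)\prec1/n$, $\mathcal S_0\prec N/n$, and $\mathcal S_1\le(1+o(1))\rho_n$ w.o.p.*

*Proof. The set $\mathcal C^c$.* Consider the windows with $|\nu|\le b^2$ that fail only the condition $r_\nu\ge b^2/n$. Their intervals $I_\nu^*$ have total probability $O_\prec(1/n)$. In case II, the other irregular windows do not meet $[-M_n,M_n]$, and are negligible.

In case I, windows with $|\nu|>b^2$ have total probability $o(b^{-2})$, because the variance is finite. If $\max r>2\min r$ on $I_\nu^*$, the maximum of $\sqrt r$ there is bounded by a constant times its oscillation. The Cauchy–Schwarz inequality then gives $P(I_\nu^*)\le Cb^{-2}\int_{I_\nu^*}\phi^2r$. So the union $O$ of these intervals satisfies $P(O)\le Cb^{-2}\int_O\phi^2r$. This shows first that $P(O)\to0$, and then, by uniform integrability, that $P(O)=o(b^{-2})$.

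*Crude bounds.* In (A.3), take $\lambda=1$ for $|l|\le N$ and $\lambda=0$ otherwise. Lemma A.3 gives $\mathcal S_0\prec N/n+N^{-2s-2}$, as required in both cases. In case I it also gives

$$\mathcal S_1\le O_\prec(N^3/n+1/N)+C\int(\phi-g)^2r .$$

Since $g$ is arbitrary, $\mathcal S_1\to0$.

*The sharp bound in case II.* Fix $\varepsilon>0$. If $|\nu/b|>(1+\varepsilon)x_n$, take $\lambda=0$. By B2, such a window contributes $O_\prec(r_\nu^{-1}\|\chi_\nu r\|_{H^1}^2)=O_\prec(P(I_\nu))$. By B1 and the choice of $x_n$, the total is at most $n^{-c}\rho_n$ for some $c>0$.

In the other windows, put $N_\nu=Nw(\nu/b)^{-1/(2s)}$. Take $\lambda=1$ for $|l|\le\sqrt N$. For the remaining $l$, take Pinsker's weights

$$\lambda=\{1-(\bar\omega_l/N_\nu)^s\}_+ ,$$

which vanish for $|l|>n^{1/4}$.

We have $v_\nu/r_\nu=(1+o(1))b/(2n)$. The $\bar\omega_l$ are spaced $\pi b^2$ apart, and each value occurs at most twice. So the variance terms in (A.3) contribute at most

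$$\frac{1+o(1)}{\pi n}\sum_\nu\frac{N_\nu^3}{b}\int_0^1z^2(1-z^s)^2\,dz+O_\prec\Big(\frac{N^2}{n}\Big)\le(1+\varepsilon+o(1))\frac{2s}{3}LN^{-2s}.$$

Here the integral equals $2s^2/\{3(s+3)(2s+3)\}$, and the integral of $w^{-3/(2s)}$ over $|x|\le(1+\varepsilon)x_n$ is at most $(1+\varepsilon)\Upsilon_n$.

For the bias terms, use $(1-\lambda)^2\le w(\nu/b)(\bar\omega_l/N)^{2s}$, together with (A.4) and B3. They contribute at most $(1+o(1))LN^{-2s}$. Add the two contributions, use (4.1), and let $\varepsilon\to0$. ∎

The last lemma uses the notation of Proposition 5.3. A superscript $\epsilon$ marks a quantity computed from the sample of $Y_\epsilon$. Windows and population coefficients refer to $r=r_i$.

**Lemma A.5.** *For regular $\nu$, let $\mathcal A_\nu$ be the set of $|l|\le n^{1/4}$ such that $|l|\le N$ or $\|\mathbf c_{\nu l}\|^2>\gamma v_\nu/2$. Then $|\mathcal A_\nu|\prec N$. W.o.p., uniformly in $\epsilon$ and $\epsilon'$ with entries at most $bn^{-1/2}$ in absolute value,*

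$$\tilde{\mathbf c}^\epsilon_{\nu l}=0\quad\text{for } l\notin\mathcal A_\nu, \tag{A.5}$$

$$P\{f^\epsilon(Y_{\epsilon'})-f^0(S_i)\}^2\prec N/n . \tag{A.6}$$

*Proof.* By Lemma A.3 and $s\ge1$,

$$|\mathcal A_\nu|\prec N+nN^{-2s-2}\prec N,\qquad \sum_{l\in\mathcal A_\nu}\bar\omega_l^4v_\nu\prec N^5r_\nu/n+r_\nu\prec r_\nu . \tag{A.7}$$

Given the other sources, all at most $M_n$ in absolute value, $Y_\epsilon$ is an affine function $A(S_i)$. The map $A$ has slope $1+O_\prec(n^{-1/2})$, and it moves points of $[-M_n-1,M_n+1]$ by $O_\prec(n^{-1/2})$. Such a map, and its inverse, satisfy

$$\|u\circ A-u\|_{L^2(I_\nu)}\prec n^{-1/2}\|u'\|_{L^2(I_\nu^*)} . \tag{A.8}$$

For $u$ supported in $I_\nu$, the same bound holds for the norm on the whole line.

*Raw coefficients.* W.o.p., $\hat c^\epsilon_{\nu k}-\hat c^0_{\nu k}=P_nh_{\nu k}$, where

$$h_{\nu k}=\{\overline{\psi_{\nu k}}(Y_\epsilon)-\overline{\psi_{\nu k}}(S_i)\}\,1\{|S_j|\le M_n\text{ for all }j\ne i\}.$$

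For $k$ in block $l$, $|h_{\nu k}|\prec\bar\omega_ln^{-1/2}1\{S_i\in I_\nu^*\}$. Lemma A.1, applied to this family indexed by $\epsilon$, gives

$$\|(P_n-P)\mathbf h_{\nu l}\|^2\prec\bar\omega_l^2v_\nu/n .$$

The means $Ph_{\nu k}$ are averages, over the other sources, of the Fourier coefficients of $\chi_\nu(r_A-r)$, where $r_A$ is the density of $A(S_i)$. By Parseval's identity, Jensen's inequality, (A.8) and Lemma A.3,

$$\sum_l\bar\omega_l^2\|P\mathbf h_{\nu l}\|^2\prec n^{-1}\|r\|^2_{H^2(I_\nu^*)}\prec v_\nu .$$

Finally, $P_n(S_i\in I_\nu^*)\prec r_\nu$, so $\hat v_\nu^\epsilon-\hat v_\nu^0\prec n^{-1/2}v_\nu$.

*Shrunken coefficients.* For $|l|\le n^{1/4}$ outside $\mathcal A_\nu$, these bounds give

$$\|\hat{\mathbf c}^\epsilon_{\nu l}-\hat{\mathbf c}^0_{\nu l}\|\prec(n^{-1/4}+N^{-1})\sqrt{v_\nu}.$$

By the last assertion of Lemma A.2, the block stays below the threshold in (2.5). This proves (A.5).

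The map $(\mathbf c,z)\mapsto(1-z^2/\|\mathbf c\|^2)_+\mathbf c$ is Lipschitz with constant 2 in each argument. Together with (A.7), this gives

$$\sum_l\bar\omega_l^2\|\tilde{\mathbf c}^\epsilon_{\nu l}-\tilde{\mathbf c}^0_{\nu l}\|^2\prec v_\nu+n^{-1}\sum_{l\in\mathcal A_\nu}\bar\omega_l^4v_\nu\prec r_\nu/n .$$

*The score.* Put $q_\nu^\epsilon=\operatorname{Re}\sum_k\tilde c^\epsilon_{\nu k}\psi_{\nu k}$. We have just shown that $\|q_\nu^\epsilon-q_\nu^0\|_{H^1}^2\prec r_\nu/n$. By (A.3), $\|\tilde{\mathbf c}^0_{\nu l}\|\le3\|\mathbf c_{\nu l}\|$, so $\|q_\nu^0\|_{H^2}^2\prec r_\nu$.

Let $A$ now be the map associated with $\epsilon'$. For $x\in\mathcal C$, only regular windows contain $A(x)$. Summing over them and using (A.8), we obtain

$$\int_{\mathcal C}\frac{(\hat r^\epsilon\circ A-\hat r^0)^2+\{(\hat r^\epsilon)'\circ A-(\hat r^0)'\}^2}{r}\prec\frac1n .$$

By (A.1), on $\mathcal C$,

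$$|f^\epsilon\circ A-f^0|\le\big\{4b|\hat r^\epsilon\circ A-\hat r^0|+8b|d|+|(\hat r^\epsilon)'\circ A-(\hat r^0)'|\big\}/r .$$

By (A.2) and Lemma A.4, $\|d\|_*^2\prec N/n$. Off $\mathcal C$, use $|f^\epsilon|\le b$ and $P(\mathcal C^c)\prec1/n$. Averaging over the other sources proves (A.6). ∎
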